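# A Short Proof of the Certification Bound for Risk-Sensitive Bayesian Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system is known only through input–output data, an input sequence can be designed against a Bayesian posterior and then tested on fresh samples from it. Lefringhausen, Daniels, Fink, and Hirche recently proposed such a procedure, in which the weight of a conditional value-at-risk penalty is adapted between tests. They also bounded from below the probability that a candidate passes. This note gives a shorter proof of the same bound under the same hypotheses. The analysis of the synthesized inputs reduces to two observations. An affine function that is positive at both ends of an interval is positive throughout, and one pointwise inequality converts a margin in the tail risk into a bound on the violation probability. No quantile integral, change of the weight variable, or separate treatment of the maximal weight or the zero margin is needed. The argument also covers inexact synthesis.

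## 1 Introduction

Randomized control design alternates between computing a candidate and testing it on sampled realizations of the uncertainty. Lefringhausen, Daniels, Fink, and Hirche [5] apply this principle to nonlinear systems with unknown parameters and latent states. They compute candidates by penalizing the conditional value-at-risk (CVaR) of the constraint function. Two questions arise for such a procedure:

1. **Validity:** Can the bound reported by a test be trusted?
2. **Success:** How likely is it that some candidate passes before the attempts run out?

The first question is classical, and [5, Theorem 4] answers it with the confidence bound of Clopper and Pearson [4]. The second is answered by the certification-probability theorem in [5, Section 5.3], which is the main analytical result of that article and the subject of this note.

Sequential design and validation have been studied extensively, e.g., in [1]. For convex programs, Calafiore [3] bounds the number of repetitions by multiplying the failure probabilities of the individual attempts. Those attempts are independent, however, whereas in [5] the penalty weight depends on all earlier outcomes.

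To the best of our knowledge, the only existing proof of the certification bound is the original one. It orders the minimizers by risk through a change of the weight variable and an exchange argument, with a separate argument for the maximal weight. It then represents the CVaR as an integral of quantiles, shows by contradiction that the violation probability lies within the range of integration, and splits the integral there. A further cited result covers the zero margin. Finally, monotonicity is passed through three auxiliary functions before the attempts are combined.

This note makes the following contributions:

- (i) We replace everything before the combination of attempts by one short lemma, and we recover the bound of [5] in full.
- (ii) We show that the same lines give a bound when synthesis is only approximately optimal.

The underlying tools are not new. The ordering of weighted-sum minimizers is standard [2, Section 4.7], and our sign argument is an elementary case of single crossing [6]. The link between CVaR and chance constraints through Markov's inequality is known from Nemirovski and Shapiro [7]. The lower bound on the recovery weights and the successive conditioning on failed attempts are retained from [5]. No cited result is needed to check the proofs below.

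**Outline.** Section 2 fixes the setting, and Section 3 proves the validity of a test. Section 4 describes the procedure and proves the certification bound. Section 5 concludes.

**Notation.** Vectors are set in bold. We write $\mathbb P$ for probability, $\mathbb E$ for expectation, $\mathbf 1\{\cdot\}$ for an indicator, and $(a)_+=\max(a,0)$.

## 2 Problem Formulation

As in [5], consider the system

$$
\boldsymbol x_{t+1}=\boldsymbol f_{\boldsymbol\theta}(\boldsymbol x_t,\boldsymbol u_t,\boldsymbol v_t),\qquad
\boldsymbol y_t=\boldsymbol g_{\boldsymbol\theta}(\boldsymbol x_t,\boldsymbol u_t)+\boldsymbol w_t
$$

with unknown parameters $\boldsymbol\theta$, latent state $\boldsymbol x_t$, and noise $\boldsymbol v_t,\boldsymbol w_t$. A *scenario* collects the parameters, the current state, and the noise over the planning horizon. A prior and a dataset $\mathbb D$ determine its posterior predictive distribution. All probabilities below are conditional on $\mathbb D$.

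Let $\mathcal U$ be the set of admissible input sequences. For each $\boldsymbol u\in\mathcal U$, the cost $J(\boldsymbol u)$ and the constraint value $Z(\boldsymbol u)$ are integrable functions of the scenario. The goal is an input sequence of low cost whose violation probability

$$
\nu(\boldsymbol u)=\mathbb P\big(Z(\boldsymbol u)>0\big)
$$

does not exceed a given level $\alpha\in(0,1)$. The violation probability of a causal feedback law is defined in the same way.

## 3 Validation of Control Laws

A control law is tested by simulating it on $K=K_{\mathrm{val}}$ scenarios and counting the number $V$ of violations. Assumptions 1–3 of [5] concern the prior, the posterior sampler, and the independence of the validation set. They enter only through the following property.

**Assumption 1 (Fresh scenarios).** *Conditional on everything that precedes a test, including the law under test, its $K$ scenarios are independent draws from the posterior predictive distribution.*

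For a law with violation probability $\nu$, the count $V$ is therefore conditionally binomial, with distribution function

$$
B(v;\nu)=\sum_{i=0}^{v}\binom Ki\nu^i(1-\nu)^{K-i}.
$$

For $v<K$, the derivative in $\nu$ telescopes to $-K\binom{K-1}{v}\nu^v(1-\nu)^{K-1-v}$, so $B(v;\cdot)$ decreases strictly from $1$ to $0$ on $[0,1]$. Given $\beta\in(0,1)$, define $\delta_v$ by $B(v;\delta_v)=\beta$ for $v<K$, and set $\delta_K=1$. Since $B$ increases in $v$, so does $\delta_v$.

For completeness, we include [5, Theorem 4] with the classical argument behind [4].

**Theorem 2 (Robustness guarantee).** *Under Assumption 1, the violation probability $\nu$ of the tested law satisfies $\nu\le\delta_V$ with probability at least $1-\beta$.*

**Proof.** Condition on the law. If no count $v$ has $\delta_v<\nu$, there is nothing to prove. Otherwise, the largest such count satisfies $v<K$, and

$$
\mathbb P(\delta_V<\nu)\le B(v;\nu)\le B(v;\delta_v)=\beta. \qquad\blacksquare
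$$

## 4 Risk-Sensitive Optimal Control

We now turn to the probability of success. Sections 4.1 and 4.2 recall the synthesis problem and the calibration loop of [5], and Section 4.3 contains the proof.

### 4.1 CVaR-Penalized Synthesis

The CVaR and the value-at-risk of an integrable random variable $Z$ are

$$
\mathrm{CVaR}_\alpha(Z)=\min_{z\in\mathbb R}\Big(z+\tfrac1\alpha\,\mathbb E[(Z-z)_+]\Big),\qquad
\mathrm{VaR}_\alpha(Z)=\inf\{z:\mathbb P(Z>z)\le\alpha\}.
$$

As recorded with these definitions in [5], the minimum is attained at $\eta=\mathrm{VaR}_\alpha(Z)$ [8]. Thus,

$$
\mathbb P(Z>\eta)\le\alpha,\qquad \mathbb E[(Z-\eta)_+]=\alpha\big(\mathrm{CVaR}_\alpha(Z)-\eta\big). \tag{1}
$$

To verify this directly, note that $\mathbb P(Z>\eta)\le\alpha\le\mathbb P(Z\ge\eta)$ by continuity of measure. For either of these two events $A$, we have $(Z-z)_+-(Z-\eta)_+\ge(\eta-z)\mathbf 1\{A\}$. Choosing the first for $z\ge\eta$ and the second for $z<\eta$ shows that the left side has mean at least $\alpha(\eta-z)$, so $\eta$ is a minimizer.

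For a risk weight $\omega\in[0,1]$, the population objective is

$$
F_\omega(\boldsymbol u)=(1-\omega)\,\mathbb E[J(\boldsymbol u)]+\omega R(\boldsymbol u),\qquad
R(\boldsymbol u)=\mathrm{CVaR}_\alpha\big(Z(\boldsymbol u)\big).
$$

It is affine in $\omega$, and $F_1=R$. As in [5], its set $\mathcal U^*(\omega)$ of global minimizers over $\mathcal U$ is taken to be nonempty for every $\omega$. Neither convexity nor uniqueness is required.

### 4.2 Adaptive Calibration of the Risk Weight

The procedure makes at most $n_{\max}$ attempts. Each attempt selects a weight in $[0,1]$, synthesizes a candidate, and tests it with confidence parameter $\beta/n_{\max}$. By Theorem 2 and a union bound, all reported bounds hold simultaneously with probability at least $1-\beta$.

A candidate is *certified* if $\delta_V\le\alpha$ or, equivalently, if

$$
V\le V_\alpha^*=\max\{v:\delta_v\le\alpha\},
$$

where $K$ is large enough for this set to be nonempty. The procedure stops early only after a certification, and it returns a certified candidate whenever it has found one.

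As long as no candidate has been certified, the last $n_{\mathrm{rec}}\ge1$ attempts form a *recovery phase*. From an entry weight $\widetilde\omega_0\in[0,1]$, the update rule [5, (17)–(18)] produces weights with

$$
\widetilde\omega_k\ \ge\ \widetilde\omega_{k-1}+\frac{1-\widetilde\omega_{k-1}}{n_{\mathrm{rec}}-k+1},\qquad k=1,\dots,n_{\mathrm{rec}}. \tag{2}
$$

No other feature of the weight selection matters here.

### 4.3 Analysis

The remaining hypothesis and the quantities in the bound are those of [5].

**Assumption 3 (Uniform lower-tail bound).** *For some $M>0$, all $\boldsymbol u\in\mathcal U$ satisfy $\mathrm{VaR}_\alpha(Z(\boldsymbol u))\ge-M$.*

Define

$$
\kappa(\omega)=-\sup_{\boldsymbol u\in\mathcal U^*(\omega)}R(\boldsymbol u),\qquad
\bar\nu(\omega)=\begin{cases}\alpha\big(1-\kappa(\omega)/M\big),&\kappa(\omega)\ge0,\\ 1,&\kappa(\omega)<0,\end{cases}
$$

and $p_{\mathrm{cert}}(\omega)=B\big(V_\alpha^*;\bar\nu(\omega)\big)$. Since (2) bounds the weights only from below, we treat all weights in $[\omega,1]$ at once.

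**Lemma 4 (Violation bound on an interval of weights).** *Let Assumption 3 hold, and let $0\le\omega\le\omega'\le1$. Then every $\boldsymbol u\in\mathcal U^*(\omega')$ satisfies $\nu(\boldsymbol u)\le\bar\nu(\omega)$.*

**Proof.** Pick $\boldsymbol u^\circ\in\mathcal U^*(\omega)$. If $R(\boldsymbol u)>-\kappa(\omega)$, then $\boldsymbol u\notin\mathcal U^*(\omega)$ and $R(\boldsymbol u)>R(\boldsymbol u^\circ)$. The affine function $s\mapsto F_s(\boldsymbol u)-F_s(\boldsymbol u^\circ)$ is then positive at $s=\omega$ and at $s=1$, hence also at $s=\omega'$, contrary to the optimality of $\boldsymbol u$. Therefore, $R(\boldsymbol u)\le-\kappa(\omega)$.

The claim is trivial for $\kappa(\omega)<0$. Otherwise, $Z=Z(\boldsymbol u)$ and $\eta=\mathrm{VaR}_\alpha(Z)$ satisfy $-M\le\eta\le R(\boldsymbol u)\le0$ by Assumption 3 and (1). Consequently,

$$
M\,\mathbf 1\{Z>0\}\ \le\ (Z-\eta)_++(M+\eta)\,\mathbf 1\{Z>\eta\}, \tag{3}
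$$

because the right side is nonnegative and equals $Z+M$ when $Z>0$. Taking expectations and using (1) gives

$$
M\nu(\boldsymbol u)\le\alpha\big(R(\boldsymbol u)-\eta\big)+\alpha(M+\eta)\le\alpha\big(M-\kappa(\omega)\big). \qquad\blacksquare
$$

In particular, $\bar\nu(\omega)\in[0,1]$, so $p_{\mathrm{cert}}(\omega)$ is a probability. The main theorem of [5] now follows.

**Theorem 5 (Certification probability).** *Let Assumptions 1 and 3 hold, and let every candidate be a global minimizer of the population objective at its weight. Then the probability that the procedure returns a certified input sequence is at least*

$$
1-\prod_{k=1}^{n_{\mathrm{rec}}}\Big[1-p_{\mathrm{cert}}\Big(\frac{k}{n_{\mathrm{rec}}}\Big)\Big]\ \ge\ p_{\mathrm{cert}}(1). \tag{4}
$$

**Proof.** Write $n=n_{\mathrm{rec}}$. For $k=0,\dots,n$, let $E_k$ be the event that none of the first $n_{\max}-n+k$ attempts certifies. On $E_{k-1}$, the $k$th recovery attempt takes place, and (2) gives

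$$
1-\widetilde\omega_k\le(1-\widetilde\omega_0)\prod_{i=1}^k\frac{n-i}{n-i+1}\le1-\frac kn .
$$

By Lemma 4, its candidate has violation probability $\nu\le\bar\nu(k/n)$. Given the past, it is therefore certified with probability $B(V_\alpha^*;\nu)\ge p_{\mathrm{cert}}(k/n)$. Hence,

$$
\mathbb P(E_k)\le\big[1-p_{\mathrm{cert}}(k/n)\big]\,\mathbb P(E_{k-1}).
$$

The procedure fails exactly on $E_n$, so iterating yields the left side of (4) as a lower bound. Discarding the factors with $k<n$ gives the inequality in (4). $\blacksquare$

The first paragraph of the proof of Lemma 4 replaces the monotonicity lemma of [5]. It never divides by $1-\omega$, so the weight $1$ needs no separate argument, and neither does the case $\omega'=\omega$. Inequality (3) replaces the margin lemma of [5] and the quantile representation on which that lemma rests. It covers $\kappa(\omega)=0$ and distributions with atoms as written. Since each candidate is compared directly with the weight $k/n_{\mathrm{rec}}$, monotonicity of $\kappa$, $\bar\nu$, and $p_{\mathrm{cert}}$ in the weight is never invoked.

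Exact minimization of the population objective is an idealization, as [5] points out. The sign argument tolerates an optimality gap. For $\varepsilon\ge0$, let

$$
\mathcal U^*_\varepsilon(\omega)=\Big\{\boldsymbol u\in\mathcal U:F_\omega(\boldsymbol u)\le\min_{\mathcal U}F_\omega+\varepsilon\Big\},\qquad
\kappa_\varepsilon(\omega)=-\varepsilon-\sup_{\boldsymbol u\in\mathcal U^*_\varepsilon(\omega)}R(\boldsymbol u).
$$

**Corollary 6 (Inexact synthesis).** *Let Assumptions 1 and 3 hold, and let every candidate synthesized at a weight $\omega'$ lie in $\mathcal U^*_\varepsilon(\omega')$. Then the conclusion of Theorem 5 holds with $\kappa_\varepsilon$ in place of $\kappa$.*

**Proof.** Let $\omega\le\omega'$, $\boldsymbol u\in\mathcal U^*_\varepsilon(\omega')$, and $\boldsymbol u^\circ\in\mathcal U^*(\omega)$. If $R(\boldsymbol u)>-\kappa_\varepsilon(\omega)$, then $\boldsymbol u\notin\mathcal U^*_\varepsilon(\omega)$ and $R(\boldsymbol u)>R(\boldsymbol u^\circ)+\varepsilon$. Thus $F_s(\boldsymbol u)-F_s(\boldsymbol u^\circ)$ exceeds $\varepsilon$ at $s=\omega$ and at $s=1$, hence at $s=\omega'$, which is impossible. Therefore, $R(\boldsymbol u)\le-\kappa_\varepsilon(\omega)$. The remaining steps of Lemma 4 and Theorem 5 use optimality only through this inequality. $\blacksquare$

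For example, fix a training set whose sample-average objective differs from $F_\omega$ by at most $e$, uniformly in $\boldsymbol u$ and $\omega$. If that objective is minimized to within $\gamma$, then Corollary 6 applies, conditionally on the training set, with $\varepsilon=2e+\gamma$.

## 5 Conclusion

This note derives the certification bound of [5] from the sign of an affine function, one pointwise inequality, and a product over the recovery attempts. The hypotheses and the bound are unchanged, and the same proof accommodates a known optimality gap. Local solvers without such a gap remain outside the success guarantee, although Theorem 2 still validates their output.
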